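\documentclass[a4paper,UKenglish,cleveref]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{amsmath,amssymb}

\newcommand{\db}{\mathbf{db}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\srep}{\mathbf{s}}
\newcommand{\cqa}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\cgs}{\mathsf{cgs}}
\newcommand{\cyc}{\mathsf{cyc}}
\newcommand{\str}{\mathsf{str}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\key}{\mathsf{Key}}
\newcommand{\vars}{\mathsf{Vars}}
\newcommand{\adom}{\mathsf{adom}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\Pick}{\mathsf{Pick}}
\newcommand{\Cert}{\mathsf{Cert}}
\newcommand{\down}{{\downarrow}}
\newcommand{\coW}{\mathrm{co}\text{-}\mathrm{W}[1]}
\newcommand{\coNP}{\mathsf{coNP}}

\title{Caught in a Pincer: Consistent Query Answering with Unary Keys and Arbitrary Attack Graphs}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{Consistent Query Answering with Arbitrary Attack Graphs}
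\authorrunning{Claude}
\ccsdesc{Theory of computation~Database theory}
\keywords{consistent query answering, primary keys, combined complexity, parameterized complexity}

\begin{document}
\maketitle

\begin{abstract}
Hannula showed that consistent query answering has polynomial-time combined complexity for Boolean self-join-free conjunctive queries with unary primary keys, bounded closure generator size, and acyclic attack graphs. Without acyclicity, a single query can be $\coNP$-hard, so an extension to all attack graphs has to limit the inconsistency of the data. We determine when it suffices to limit the number $k$ of violated key values in the relations reachable from an attack cycle. Any number of facts may compete for each such value, and the other relations are unrestricted.

The answer depends on a pattern of two atoms, which we call a \emph{pincer} and which can be detected in polynomial time. Consider any class of self-join-free queries with unary keys and bounded closure generator size. If no member has a pincer, consistent answers are computable in time $f(k)\cdot n^{O(1)}$, where $n$ is the combined size of query and database. Hannula's theorem is contained in the case $k=0$. If some member has a pincer, that query alone is $\coW$-hard, and under the Exponential Time Hypothesis it has no $f(k)\cdot n^{o(k)}$ algorithm.

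For fixed queries, the same dichotomy holds when all-key atoms are admitted and violations are counted only inside components of the attack graph that contain a strong cycle. This splits the $\coNP$-complete side of the Koutris--Suciu dichotomy in two. Pincers imply hardness for keys of any arity, but with binary keys we exhibit a hard query that has no pincer.
\end{abstract}

\section{Introduction}

A database that violates its primary keys offers several competing facts for some key values. We call each such group of facts a \emph{conflict}. A repair keeps one fact from every conflict, and consistent query answering (CQA) asks whether a query holds in all repairs \cite{ABC99}.

For a fixed self-join-free conjunctive query, the complexity of CQA can be read off the attack graph. The problem is in $\mathsf{FO}$ if the graph is acyclic, $\mathsf{L}$-complete if it has cycles but no strong cycle, and $\coNP$-complete otherwise \cite{KW17,KW21}. Hannula \cite{Han26} recently began a structural study of the case where the query is part of the input. He proved that acyclic attack graphs and unary keys give polynomial time, provided that a bounded number of variables determine all the others through the keys. That number is the \emph{closure generator size}. He left open what happens beyond acyclic attack graphs.

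The lower bounds of \cite{Han26} suggest how to approach this question. Their universal choices come from atoms $R_i(\underline{c},x_i)$, each with a single conflict, whose values meet in other atoms. Many such choices require a long query. An attack cycle may let one atom play the part of all the $R_i$ at once. We therefore ask which queries can make a small number of conflicts interact in this way, and whether all other queries are easy when conflicts are few. With $k$ conflicts, trying all repairs takes time $n^{\Theta(k)}$. The issue is whether $k$ can be removed from the exponent.

\begin{example}\label{ex:intro}
CQA is $\coNP$-complete for each of the queries
\begin{align*}
q_1&=\{R(\underline{x},u),\,S(\underline{y},u),\,L(\underline{z},x,y)\},\\
q_2&=\{R(\underline{x},u),\,S(\underline{y},v),\,T(\underline{z},u,v)\},\\
q_3&=\{R(\underline{x},u),\,S(\underline{y},x,v),\,T(\underline{z},u,v),\,T'(\underline{z},u,v),\,U(\underline{w},u)\}.
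\end{align*}
For the first two, suppose that there are $k$ conflicts, all in $R$ and $S$. To falsify $q_1$, a repair must give different values to keys that are linked by $L$. This is list colouring on $k$ vertices, and each list can be cut down to $k$ entries. To falsify $q_2$, a repair must avoid an arbitrary table of pairs, which is as hard as finding a clique.

The query $q_3$ shows both effects. Choices in $R$ and $U$ must differ, while choices in $R$ and $S$ are tied by an arbitrary table. However, a chosen $S$-fact refers to only one $R$-block, so the arbitrary constraints form a forest. Our results place $q_3$ on the same side as $q_1$.
\end{example}

{\bf Contributions.}
Two atoms form a \emph{pincer} if neither key determines the other and, after both keys are replaced by constants, the two atoms attack a common atom. Of the queries above, only $q_2$ has a pincer. Our main theorem states that pincers are the only obstruction for self-join-free queries with unary keys and bounded closure generator size. Without them, CQA takes time $f(k)$ times a polynomial in the query and the database, where $k$ counts the conflicts in relations reachable from an attack cycle. With a pincer, a single query is $\coW$-hard, and the exponent of exhaustive search is optimal up to a constant factor under the Exponential Time Hypothesis (ETH).

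For fixed queries we obtain the same dichotomy for a larger class and a smaller parameter. Each key may be unary or consist of all positions, and only conflicts within one strongly connected component that contains a strong attack are counted. We do not classify queries with general composite keys. Our lower bound applies to them, but we show that pincers are not their only source of hardness.

The main work lies in the algorithm. We show that, without pincers, the conflicts can be arranged in a forest in which every constraint other than a disequality lies along a root path. The forest can have depth $k$, so plain dynamic programming would still take time $n^{\Theta(k)}$. We then show that each value on a root path is determined by the closure generator, or is determined by earlier values, or can be chosen to break an equality that the query needs.

{\bf Related work.}
Koutris and Suciu \cite{KS14} proved the $\mathsf{P}$ versus $\coNP$ dichotomy for unary and all-key atoms, and Koutris and Wijsen \cite{KW17} extended it to all primary keys. Hankala et al.\ \cite{HHMM24} obtain fixed-parameter algorithms for broad query classes from the treewidth of graphs built on the facts. In their solution-conflict hypergraph a conflict is a clique, so that width is large when a single conflict is large. Large conflicts are precisely the case of interest here, since $k$ conflicts of bounded size have only $2^{O(k)}$ repairs. Lopatenko and Bertossi \cite{LB07} study parameterized complexity for incremental updates under cardinality repairs.

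We use several known ideas. Bounding intermediate tables through a closure generator is the guarding idea of \cite{Han26}. Our choice of a minimal repair is in the spirit of the frugal repairs of \cite{KS14} and the minimal repairs of \cite{FPSS23}. Disequalities are handled by a simple form of colour coding \cite{AYZ95}, as for acyclic queries with inequalities \cite{PY99}, and by the greedy argument behind sunflowers and representative families \cite{ER60,Mon85}. The lower bound labels variables according to the closures that contain them, as in \cite{KW17}.

\section{Preliminaries}

A \emph{query} is a Boolean self-join-free conjunctive query, viewed as a set of atoms with distinct relation names. Atoms may contain constants and repeated variables. Key positions are underlined. We write $\vars(F)$ for the variables of an atom $F$, and $\key(F)$ for those in key positions. A query has \emph{unary keys} if every key has at most one position. It has \emph{simple keys} if every key is unary or consists of all positions.

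\subsection{Databases and Repairs}

A \emph{block} of a database $\db$ is a maximal set of facts with the same relation name and key value. A \emph{conflict} is a block with at least two facts. Facts outside conflicts are \emph{clean}. A \emph{repair} $\rep$ consists of the clean facts and one fact $\rep(e)$ from each conflict $e$. We assume that $\db$ uses only the relation names of $q$, and we write $F_e$ for the atom to which a conflict $e$ belongs.

A \emph{witness} in $\rep$ is a valuation $\theta$ with $\theta(q)\subseteq\rep$. A repair without a witness is \emph{falsifying}, and $q$ is \emph{certain} if no repair is falsifying. The problem $\cqa{\mathcal Q}$ asks, given $q\in\mathcal Q$ and $\db$, whether $q$ is certain. Throughout, $n$ is the combined size of $q$ and $\db$, and $f$ stands for a computable function that may change between occurrences.

\subsection{Graphs and Closures}

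{\bf Attack graphs.}
The \emph{closure} $\cl_q(V)$ of a set of variables is its least superset that contains $\vars(F)$ whenever it contains $\key(F)$, for $F\in q$. We omit the subscript when it is clear, and we put $F^+=\cl_{q\setminus\{F\}}(\key(F))$. In the \emph{Gaifman graph}, two variables are adjacent if they share an atom. An atom $F$ \emph{attacks} a variable $y$ if a Gaifman path disjoint from $F^+$ joins a variable of $F$ to $y$. It attacks another atom $G$ if it attacks a variable of $G$. These attacks are the edges of the \emph{attack graph}. An attack is \emph{strong} if $\key(G)\not\subseteq\cl(\key(F))$, and a cycle is strong if it contains a strong attack. We use two results of Koutris and Wijsen.

\begin{lemma}[\cite{KW17}]\label{lem:kw}
Let $q$ be a query with arbitrary keys.
\begin{enumerate}
\item If the attack graph of $q$ has no strong cycle, then $\cqa{\{q\}}$ is in polynomial time.
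\item If no atom attacks $F\in q$, then $q$ is certain if and only if $q_\sigma$ is certain for some $\sigma\colon\key(F)\to\adom(\db)$. Here $q_\sigma$ is the result of substituting $\sigma$ in $q$.
\end{enumerate}
\end{lemma}

{\bf Closure generators.}
A \emph{closure generator} is a set $\Gamma$ with $\cl(\Gamma)=\vars(q)$, and $\cgs(q)$ is the least size of one \cite{Han26}.

Suppose that $q$ has unary keys. The \emph{key vertex} of an atom is its key variable, or the symbol $\bot$ if it has none. Each atom generates a directed edge from its key vertex to each of its non-key variables, and every edge remembers its atom. Unless we mention the Gaifman graph, \emph{path} and \emph{reachable} refer to these edges. Thus $\cl(V)$ consists of the variables reachable from $V\cup\{\bot\}$, and closure distributes over unions. A smallest generator is found in polynomial time by taking one variable from each source component other than $\{\bot\}$.

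{\bf Pieces.}
Let $q$ have unary keys, and let $X=\cl(X)$. An atom is \emph{$X$-inner} if its key vertex lies in $X\cup\{\bot\}$. Join two of the remaining atoms if they share a variable outside $X$. The connected components so obtained are the \emph{pieces} of $X$. The \emph{boundary} of a piece $P$ is $\partial P=\vars(P)\cap X$. Its other variables form its \emph{interior}, which is connected in the Gaifman graph and contains the key of every atom of $P$.

A path that ends outside $X\cup\{\bot\}$ avoids this set altogether, so it stays in the interior of one piece. Hence, for a generator $\Gamma$, every variable of $P$ is reachable along edges of $P$ from a member of $\Gamma$ in the interior of $P$. In particular, $X$ has at most $\cgs(q)$ pieces.

\section{Main Results}\label{sect:results}

For distinct atoms $F,G\in q$, let
\[
Z_{F,G}=\cl_{q\setminus\{F\}}(\key(F)\cup\key(G)).
\]
We say that $F$ \emph{attacks $y$ modulo $G$} if a Gaifman path disjoint from $Z_{F,G}$ joins a variable of $F$ to $y$.

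\begin{definition}[Pincer]\label{def:pincer}
Atoms $F$ and $G$ are \emph{independent} if $\key(F)\not\subseteq\cl(\key(G))$ and $\key(G)\not\subseteq\cl(\key(F))$. They form a \emph{pincer} if they are independent and some atom contains both a variable attacked by $F$ modulo $G$ and a variable attacked by $G$ modulo $F$. The two variables may coincide.
\end{definition}

Pincers can be detected in polynomial time. If $F$ and $G$ are independent, then $F$ is not used in computing $\cl(\key(G))$, so
\begin{equation}\label{eq:Z}
F^+\cup\cl(\key(G))\subseteq Z_{F,G},\quad\text{with equality for unary keys.}
\end{equation}
Consequently, both Gaifman paths of a pincer avoid $F^+\cup G^+$, and $F$ and $G$ attack each other strongly. A query without strong cycles therefore has no pincer.

Let $\cyc(q,\db)$ be the number of conflicts whose atom lies on a cycle of the attack graph, or can be reached from such a cycle by attacks.

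\begin{theorem}[Main Theorem]\label{thm:main}
Let $\mathcal Q$ be a class of self-join-free Boolean conjunctive queries with unary keys and closure generator size at most $c$. Parameterize $\cqa{\mathcal Q}$ by $k=\cyc(q,\db)$.
\begin{enumerate}
\item If no query in $\mathcal Q$ has a pincer, the problem is solvable in time $f(k)\cdot n^{O(c+1)}$.
\item Otherwise it is $\coW$-hard, and it has no $f(k)\cdot n^{o(k)}$ algorithm unless ETH fails.
\end{enumerate}
\end{theorem}

A query with an acyclic attack graph has no pincer, and it has $k=0$ on every database. The first item thus contains the main theorem of \cite{Han26}. Neither assumption on $\mathcal Q$ can be dropped unless $\mathsf P=\mathsf{NP}$. Indeed, for acyclic attack graphs, \cite{Han26} proves $\Pi_2^{\mathsf P}$-hardness with unbounded generator size and $\coNP$-hardness with binary keys and generator size zero.

The second item follows from a statement about single queries with arbitrary keys.

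\begin{theorem}\label{thm:hard}
Let $q$ be a self-join-free Boolean conjunctive query with a pincer. Parameterized by the total number $k$ of conflicts, $\cqa{\{q\}}$ is $\coW$-hard, and it has no $f(k)\cdot n^{o(k)}$ algorithm unless ETH fails.
\end{theorem}

For a fixed query, fewer conflicts need to be counted. Call a strongly connected component of the attack graph \emph{critical} if there is a strong attack between two of its atoms. Let $\str(q,\db)$ be the largest number of conflicts belonging to one critical component, or $0$ if there is no such component.

\begin{theorem}\label{thm:fixed}
Let $q$ be a fixed self-join-free Boolean conjunctive query with simple keys. Parameterized by $\str(q,\db)$, the problem $\cqa{\{q\}}$ is fixed-parameter tractable if $q$ has no pincer, and $\coW$-hard otherwise.
\end{theorem}

\begin{theorem}\label{thm:binary}
There is a self-join-free query $q$ with keys of arity at most two and without pincers such that $\cqa{\{q\}}$ is $\coW$-hard when parameterized by the total number of conflicts.
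\end{theorem}

\begin{table}[t]
\caption{Fixed self-join-free queries with simple keys. The middle column is from \cite{KW17,KW21}, and the last column is \Cref{thm:fixed}.}
\centering\small
\begin{tabular}{lll}
\hline
\textbf{Query} & \textbf{Data complexity} & \textbf{Parameter $\str(q,\db)$}\\
\hline
acyclic attack graph & in $\mathsf{FO}$ & always $0$\\
cycles, none of them strong & $\mathsf L$-complete & always $0$\\
strong cycle, no pincer & $\coNP$-complete & fixed-parameter tractable\\
pincer & $\coNP$-complete & $\coW$-hard\\
\hline
\end{tabular}
\end{table}

Both upper bounds rest on the following lemma, in which all conflicts are counted.

\begin{lemma}[Main Lemma]\label{lem:main}
Let $q$ have unary keys, and let $\db$ have $k$ conflicts. Suppose that no two atoms that have conflicts form a pincer. Then certainty of $q$ can be decided in time $f(k)\cdot n^{O(\cgs(q)+1)}$.
\end{lemma}

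\Cref{sect:pre,sect:forest,sect:rivals} prove this lemma, and \Cref{sect:main} derives \Cref{thm:main} from it. The other three theorems are proved in the appendix.

\section{Preprocessing}\label{sect:pre}

Fix $q$ and $\db$ as in \Cref{lem:main}, and a generator $\Gamma$ of size $c=\cgs(q)$. The algorithm searches for a falsifying repair. It branches over several guesses and abandons a branch if one of the constructions below is undefined there. It evaluates $q$ on each repair that it produces, which takes time $n^{c+O(1)}$ because a witness is determined by its values on $\Gamma$. It answers ``certain'' if none of these repairs is falsifying. We therefore only have to show that some branch succeeds when a falsifying repair exists.

\subsection{Contexts}

A \emph{context} is a set $D$ of conflicts, at most one for each atom. The \emph{keys of $D$} are the key variables of the atoms $F_e$ with $e\in D$, and $X_D$ is their closure. We write $X_e$ for $X_{\{e\}}$. The atoms other than these $F_e$, and the edges they generate, are \emph{$D$-clean}.

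\begin{definition}[Liveness]
A context $D$ is \emph{live} in a repair $\srep$ if some valuation of $X_D$ maps $F_e$ to $\srep(e)$ for every $e\in D$, and maps every other $X_D$-inner atom to a clean fact. This valuation is unique, and we denote it by $\theta_D^{\srep}$.
\end{definition}

The conflicts used by a witness form a live context, which we call the \emph{context of the witness}. A witness with context $D$ maps every piece of $X_D$ to clean facts.

From now on, $\rep$ is a falsifying repair whose set $\Lambda$ of live contexts is inclusion-minimal among all falsifying repairs.

Let $e\in D\in\Lambda$, and put
\[
\down e=\{g\in D\mid F_g\text{ is $X_e$-inner}\}.
\]
The values of $\theta_D^{\rep}$ on $X_e$ are determined by $\rep$ and the key value of $e$. Hence $\down e$ does not depend on $D$. If $g\in\down e$, then $\down g\subseteq\down e$ and $X_g\subseteq X_e$. Moreover, any non-empty union of sets $\down e$ with $e\in D$ belongs to $\Lambda$, as one sees by restricting $\theta_D^{\rep}$.

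\subsection{Boxes}

A \emph{box} $L$ specifies a non-empty subset $L_e$ of each conflict $e$. A repair $\srep$ is \emph{in} $L$ if $\srep(e)\in L_e$ for all $e$. We first find a box that contains $\rep$ and in which no further context can become live.

For a context $D$ and $e\in D$, let $R_{D,e}$ be the set of variables reachable along $D$-clean edges from $\bot$, the keys of $D$, or $\vars(F_e)$. For a fact $A\in e$, there is at most one valuation of $R_{D,e}$ that
\begin{itemize}
\item maps $F_e$ to $A$,
\item gives each $F_g$ with $g\in D$ the key value of $g$, and
\item maps each $D$-clean atom with key vertex in $R_{D,e}\cup\{\bot\}$ to a clean fact.
\end{itemize}
We call it $\ev_D(A)$. It can be computed, or found not to exist, in polynomial time. If $D\neq\emptyset$, the sets $R_{D,e}$ cover $X_D$. So $D$ is live in $\srep$ exactly when the valuations $\ev_D(\srep(e))$, for $e\in D$, all exist and agree pairwise.

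\begin{lemma}[Box Lemma]\label{lem:box}
In time $f(k)\cdot n^{O(1)}$ one can list pairs of a set of contexts and a box, among which is a pair $(\Lambda,L)$ with the following properties.
\begin{enumerate}
\item The repair $\rep$ is in $L$.
\item Every context that is live in some repair in $L$ belongs to $\Lambda$.
\item The valuation $\ev_D(A)$ exists whenever $e\in D\in\Lambda$ and $A\in L_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
Liveness of the empty context does not depend on the repair and is tested directly. For each non-empty context $D$, we branch over the following options.
\begin{itemize}
\item Declare $D$ live, and keep in each $e\in D$ only the facts on which $\ev_D$ exists.
\item Choose $e\in D$, and keep in $e$ only the facts on which $\ev_D$ does not exist.
\item Choose distinct $e,g\in D$. Number in binary the distinct restrictions to $R_{D,e}\cap R_{D,g}$ of the valuations $\ev_D(A)$ with $A\in e\cup g$. Choose a bit position. Keep in $e$ only the facts whose number has $0$ there, and in $g$ only those whose number has $1$.
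\end{itemize}
If $D\in\Lambda$, the first option retains $\rep$. Otherwise one of the other options retains $\rep$ and prevents $D$ from being live. The number of branches is at most $(1+k+k^2\lceil\log n\rceil)^{2^k}\leq f(k)\cdot n$.
\end{proof}

\subsection{Varying Variables}

For $e\in D\in\Lambda$, let $O_e$ be the set of variables reachable along $D$-clean edges from the non-key variables of $F_e$. Such paths stay in $X_e$, so $O_e$ does not depend on $D$. Neither does the value $y(A)=\ev_D(A)(y)$, for $y\in O_e$ and $A\in L_e$. If $D$ is live in a repair $\srep$ in $L$, then
\begin{equation}\label{eq:read}
\theta_D^{\srep}(y)=y(\srep(e))\quad\text{for all }e\in D\text{ and }y\in O_e.
\end{equation}

We shrink $L$ by applying the following rule as long as possible. Suppose that $e,g\in D\in\Lambda$, and that $y\in O_e\cap O_g$ takes a single value on $L_e$. Then delete from $L_g$ all facts with a different value of $y$. By \eqref{eq:read}, $\rep$ stays in the box.

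After this step, let $V_e$ be the set of variables in $O_e$ that take at least two values on $L_e$, and let $V_D=\bigcup_{e\in D}V_e$.

\begin{lemma}\label{lem:vary}
Let $D\in\Lambda$.
\begin{enumerate}
\item\label{it:pinned} Each $y\in X_D\setminus V_D$ has a \emph{pinned value}, computable in polynomial time, that equals $\theta_D^{\srep}(y)$ for every repair $\srep$ in $L$ in which $D$ is live.
\item\label{it:coherent} If $g\in D$ and $y\in V_D\cap O_g$, then $y\in V_g$.
\item\label{it:owner} If $e\in D$ and $y\in V_D\cap X_e$, then $y\in V_g$ for some $g\in\down e$.
\item\label{it:frugal} If $e\in D$ and $y\in V_e$, then every path to $y$ from $\bot$ or from a key of $\down e$ uses an edge of $F_e$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first item, take a path to $y$ from $\bot$ or from a key of $D$. If all its edges are $D$-clean, the clean facts determine the value of $y$. Otherwise, the last edge that is not $D$-clean comes from some $F_g$. Then $y\in O_g\setminus V_g$, and \eqref{eq:read} applies.

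The second item holds because the shrinking rule no longer deletes anything.

For the third, take a path to $y$ from $\bot$ or from the key of $F_e$. If all its edges were $D$-clean, then $\ev_D(A)(y)$ would not depend on $A$, contradicting $y\in V_D$. So the last edge that is not $D$-clean comes from some $F_g$ with $g\in\down e$. Then $y\in O_g$, and the second item gives $y\in V_g$.

For the last item, suppose that such a path avoids the edges of $F_e$. Choose $A\in L_e$ with $y(A)\neq y(\rep(e))$, and obtain $\srep$ from $\rep$ by replacing $\rep(e)$ with $A$. Assume that a context $D'\ni e$ is live in $\srep$. Then $D'\in\Lambda$, and hence $\down e\subseteq D'$. The valuations $\theta_{D'}^{\rep}$ and $\theta_{D'}^{\srep}$ agree on the keys of $D'$. The two repairs differ only in the relation of $F_e$, so the valuations agree along the whole path. They therefore agree on $y$, contradicting \eqref{eq:read}.

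Thus no live context of $\srep$ contains $e$. A witness in $\srep$ would then avoid $A$ and be a witness in $\rep$. So $\srep$ is falsifying, and its live contexts form a proper subset of $\Lambda$. This contradicts the choice of $\rep$.
\end{proof}

\section{Conflict Forests and Guarding}\label{sect:forest}

\subsection{The Conflict Forest}

The next lemma is the only place where the proof of \Cref{lem:main} uses the absence of pincers.

\begin{lemma}[Chain Lemma]\label{lem:chain}
Let $D\in\Lambda$, let $P$ be a piece of $X_D$, and let $Y=\partial P\cap V_D$. Then the sets $Y\cap X_e$, for $e\in D$, form a chain under inclusion.
\end{lemma}
\begin{proof}
Otherwise there are $e,g\in D$ and $y,y'\in Y$ with $y\in X_e\setminus X_g$ and $y'\in X_g\setminus X_e$. By \Cref{lem:vary}(\ref{it:owner}), we may replace $e$ and $g$ by members of $\down e$ and $\down g$ so that, in addition, $y\in V_e$ and $y'\in V_g$. As $X_e$ and $X_g$ are incomparable, $F=F_e$ and $G=F_g$ are independent.

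By \eqref{eq:Z}, we have $Z_{F,G}=F^+\cup X_g$. This set does not contain $y$, by \Cref{lem:vary}(\ref{it:frugal}). Since $y\in O_e$, a path of $D$-clean edges leads from a variable of $F$ to $y$. The set $Z_{F,G}$ is closed under such edges, so the path avoids it. Hence $F$ attacks $y$ modulo $G$.

In the Gaifman graph, $y$ is adjacent to the interior of $P$. The interior is connected and disjoint from $X_D\supseteq Z_{F,G}$. Thus $F$ attacks the whole interior modulo $G$. By symmetry, $G$ attacks it modulo $F$. So $F$ and $G$ form a pincer, contrary to our assumption.
\end{proof}

If $Y\neq\emptyset$, it follows that $Y\subseteq X_e$ for some $e\in D$. Such an $e$ with inclusion-minimal $\down e$ is a \emph{cover} of $(D,P)$.

We now arrange the conflicts in a forest. For $e\in\bigcup\Lambda$, let $[e]=\{g\in\down e\mid\down g=\down e\}$ be the \emph{class} of $e$, and put $e^-=\down e\setminus[e]$.

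Suppose that $e^-\neq\emptyset$. Then $e^-$ is the union of the sets $\down g$ with $g\in e^-$, so it belongs to $\Lambda$. The atom $F_e$ is not $X_{e^-}$-inner. Let $P_e$ be the piece of $X_{e^-}$ that contains it. The interior of $P_e$ contains $X_e\setminus X_{e^-}$, so $P_e$ depends only on the class. If $\partial P_e\cap V_{e^-}\neq\emptyset$, we choose a cover of $(e^-,P_e)$ and make its class the \emph{parent} of $[e]$. In all other cases $[e]$ is a root.

The \emph{conflict forest} is obtained by ordering each class linearly and attaching its first member below the last member of its parent class. Conflicts outside $\bigcup\Lambda$ become isolated roots. Let $\pi(e)$ be the path from a root to the last member of $[e]$. By construction $\pi(e)\subseteq\down e$, and therefore
\begin{equation}\label{eq:anc}
\text{if $e$ is $g$ or an ancestor of $g$, then }e\in\down g.
\end{equation}

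\begin{lemma}[Path Lemma]\label{lem:path}
Let $D\in\Lambda$, let $P$ be a piece of $X_D$ with $Y=\partial P\cap V_D\neq\emptyset$, and let $e$ be a cover of $(D,P)$. Then every $y\in Y$ belongs to $V_g$ for some $g\in\pi(e)$.
\end{lemma}
\begin{proof}
We use induction on $|\down e|$. Let $Y^-=Y\cap\bigcup_{g\in e^-}X_g$. By \Cref{lem:vary}(\ref{it:owner}), every variable of $Y\setminus Y^-$ lies in $V_g$ for some $g\in[e]$, and $Y^-\subseteq V_{e^-}$. We may thus assume that $Y^-\neq\emptyset$.

By \Cref{lem:chain}, $Y^-\subseteq X_g$ for a single $g\in e^-$. The minimality of $\down e$ now gives $Y\neq Y^-$. So $P$ contains a variable of $X_e\setminus X_{e^-}$, and this variable is in the interior of $P_e$. Since $X_{e^-}\subseteq X_D$, the piece $P$ lies within one piece of $X_{e^-}$. Hence $P\subseteq P_e$, and $Y^-\subseteq\partial P_e\cap V_{e^-}$. The induction hypothesis, applied to $(e^-,P_e)$ and the cover that defines the parent of $[e]$, completes the proof.
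\end{proof}

\subsection{Guarding}

Let $W_e$ consist of the variables of $V_e$ that occur in some atom that is not $X_e$-inner. For $e\notin\bigcup\Lambda$, put $W_e=\emptyset$. In \Cref{lem:path} we even have $y\in W_g$, because $y$ occurs in $P$.

An ordered pair $(e,g)$ of conflicts in $\bigcup\Lambda$ is a \emph{rival pair} if $e\notin\down g$. A variable is \emph{$D$-guarded} if it is reachable from $\Gamma$ along $D$-clean edges. All variables in the pieces of $X_D$ are $D$-guarded.

\begin{lemma}[Guarding Lemma]\label{lem:guard}
Let $e\in D\in\Lambda$ and $y\in W_e$. Then $y$ is $D$-guarded, or $y\in O_g$ for some $g\in D$ such that $(e,g)$ is a rival pair.
\end{lemma}
\begin{proof}
The variable $y$ occurs in a piece of $X_e$, so a path along the edges of that piece leads from $\Gamma$ to $y$. If all these edges are $D$-clean, we are done. Otherwise, let $F_g$ generate the last edge that is not. Then $g\neq e$ and $y\in O_g$, and \Cref{lem:vary}(\ref{it:coherent}) gives $y\in V_g$.

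Since $y\in O_e$, there is also a path from the key vertex of $F_e$ to $y$ that consists of one edge of $F_e$ followed by $D$-clean edges. If $e\in\down g$, this path contradicts \Cref{lem:vary}(\ref{it:frugal}) for $g$.
\end{proof}

\section{Separating Rivals}\label{sect:rivals}

We now construct a falsifying repair. By \Cref{lem:guard}, the values along a root path are controlled by $\Gamma$, except for those shared with a rival. We try to make rivals disagree. When this fails, we learn how to predict the shared values from the earlier part of the path.

\subsection{Predictions and Forbidden Traces}

Let $D\in\Lambda$. Some piece $P_D$ of $X_D$ cannot be mapped to clean facts by a valuation that agrees with $\theta_D^{\rep}$ on $\partial P_D$. Otherwise, valuations for all the pieces would combine with $\theta_D^{\rep}$ to a witness in $\rep$. We guess $P_D$ among the at most $c$ pieces, and we put $Y_D=\partial P_D\cap V_D$.

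If $Y_D=\emptyset$, then by \Cref{lem:vary}(\ref{it:pinned}) no repair in $L$ has a witness with context $D$. The other contexts in $\Lambda$ are \emph{open}. For an open context $D$, choose a cover $e$ of $(D,P_D)$ and let $\pi_D=\pi(e)\subseteq D$.

A \emph{trace} on a path starting at a root assigns a valuation of $W_g$ to each conflict $g$ on the path. A \emph{history} at $e$ is a trace on the proper ancestors of $e$. If $h$ is a history at $e$ and $A\in L_e$, then $hA$ extends $h$ by the valuation $y\mapsto y(A)$ of $W_e$. In this way each repair in $L$ has a trace on every root path and a history at every conflict.

For a rival pair $(e,g)$ and $A\in L_e$, let $A[g]$ be the valuation $y\mapsto y(A)$ of $W_e\cap O_g$. A \emph{prediction} for $(e,g)$ is a function $\nu_{e,g}$ from histories at $e$ to valuations of $W_e\cap O_g$. A repair $\srep$ in $L$ \emph{obeys} it if $\srep(e)[g]=\nu_{e,g}(h)$, where $h$ is the history of $\srep$ at $e$.

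The algorithm works in rounds and starts with no predictions. An open context $D$ is \emph{active} if every rival pair $(e,g)$ with $e\in\pi_D$ and $g\in D$ has a prediction.

\begin{lemma}\label{lem:bad}
For each active context $D$, one can compute a set $\Bad_D$ of at most $n^c$ traces on $\pi_D$, using $n^{c+O(1)}$ steps and look-ups of predictions, such that the following hold.
\begin{enumerate}
\item The trace of $\rep$ on $\pi_D$ is not in $\Bad_D$.
\item If a repair in $L$ obeys all predictions and has a witness with context $D$, then its trace on $\pi_D$ is in $\Bad_D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a path of $D$-clean edges from $\Gamma$ to each $D$-guarded variable. Extend each $\gamma\colon\Gamma\to\adom(\db)$ to the $D$-guarded variables by following clean facts along these paths. Keep $\gamma$ only if this succeeds, if $\gamma$ maps $P_D$ to clean facts, and if it takes the pinned values on $\partial P_D\setminus Y_D$.

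For each remaining $\gamma$, build a trace $h_\gamma$ on $\pi_D$, starting at the root. At a conflict $e$, a $D$-guarded variable $y\in W_e$ receives $\gamma(y)$. For any other $y\in W_e$, \Cref{lem:guard} supplies a rival pair $(e,g)$ with $g\in D$ and $y\in O_g$. This variable receives the value that $\nu_{e,g}$ predicts from the part of $h_\gamma$ already built. Let $\Bad_D$ be the set of all $h_\gamma$.

Suppose that $h_\gamma$ is the trace of $\rep$. Each $y\in Y_D$ is $D$-guarded, and by \Cref{lem:path} it lies in $W_g$ for some $g\in\pi_D$. So \eqref{eq:read} gives $\gamma(y)=\theta_D^{\rep}(y)$. Then $\gamma$ agrees with $\theta_D^{\rep}$ on all of $\partial P_D$, contradicting the choice of $P_D$.

For the second item, let $\theta$ be the witness and let $\gamma$ be its restriction to $\Gamma$. The extension of $\gamma$ agrees with $\theta$, so $\gamma$ is kept. Induction along $\pi_D$, using \eqref{eq:read} and the predictions, shows that $h_\gamma$ is the trace of the repair.
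\end{proof}

\subsection{One Round}

Put $t=2^k+1$. For each conflict $e$ and each history $h$ at $e$, we define a list $\Pick(e,h)$ and decide whether $(e,h)$ is \emph{good}. The definition proceeds from the leaves upward. A fact $A\in L_e$ is \emph{admissible} for $h$ if
\begin{itemize}
\item $A[g]=\nu_{e,g}(h)$ for every rival pair $(e,g)$ with a prediction,
\item $hA\notin\Bad_D$ for every active $D$ such that $\pi_D$ ends in $e$, and
\item $(e',hA)$ is good for every child $e'$ of $e$.
\end{itemize}
Scan the admissible facts in a fixed order. Append $A$ to $\Pick(e,h)$ if $A[g]\neq B[g]$ for every fact $B$ already listed and every rival pair $(e,g)$ without a prediction. Stop when the list has $t$ entries. The pair $(e,h)$ is good if the list has $t$ entries. It is also good if the list is non-empty and all rival pairs $(e,g)$ have predictions.

\begin{lemma}[Separation Lemma]\label{lem:sep}
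Suppose that every root is good with the empty history. Then one of the at most $t^k$ repairs obtained by choosing from the lists $\Pick$, from the roots downward, is falsifying.
\end{lemma}
\begin{proof}
Choose independent uniform indices $i_e\in\{1,\dots,t\}$. Going down the forest, let $\srep(e)$ be entry $i_e$ of $\Pick(e,h)$, where $h$ is the history chosen so far. If the list is too short, take its first entry. Every pair $(e,h)$ that we meet is good. Hence $\srep$ is a well-defined repair in $L$ that obeys all predictions and avoids all sets $\Bad_D$. By \Cref{lem:box,lem:bad}, the context of a witness in $\srep$ must be open and not active.

Let $D$ be such a context. It contains a rival pair $(e,g)$ without a prediction. If $D$ is live in $\srep$, then by \eqref{eq:read} the facts $\srep(e)$ and $\srep(g)$ give the same values to $W_e\cap O_g$. Fix all indices except $i_e$. This fixes the history $h$ at $e$. By \eqref{eq:anc}, it also fixes $\srep(g)$. The $t$ entries $A$ of $\Pick(e,h)$ have pairwise different valuations $A[g]$, so $D$ is live with probability at most $1/t$.

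There are fewer than $t$ contexts. With positive probability, therefore, $\srep$ has no witness.
\end{proof}

\begin{lemma}[Prediction Lemma]\label{lem:predict}
Suppose that $\rep$ obeys all predictions and that some root is not good with the empty history. Then there are a rival pair $(e,g)$ without a prediction and an index $i<t$ such that $\rep$ obeys the prediction
\[
\nu_{e,g}(h)=A[g],\quad\text{where $A$ is entry $i$ of }\Pick(e,h).
\]
If the list has no entry $i$, the prediction takes a fixed default value.
\end{lemma}
\begin{proof}
Descend from that root along the histories of $\rep$. We arrive at a conflict $e$ with history $h$ such that $(e,h)$ is not good, while $(e',h\,\rep(e))$ is good for every child $e'$. By \Cref{lem:bad}, $\rep(e)$ is admissible for $h$, so $\Pick(e,h)$ is not empty.

Since $(e,h)$ is not good, some rival pair $(e,g)$ lacks a prediction, and the scan ended with fewer than $t$ entries. The fact $\rep(e)$ was either listed or rejected. In both cases, $\rep(e)[g]=A[g]$ for some listed fact $A$ and some rival pair $(e,g)$ without a prediction.
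\end{proof}

\begin{proof}[Proof of \Cref{lem:main}]
Guess $(\Lambda,L)$, shrink the box, build the forest, and guess the pieces $P_D$. In each round, compute the sets $\Bad_D$ and the lists $\Pick$. If all roots are good, test the repairs of \Cref{lem:sep}. Otherwise guess $(e,g)$ and $i$, add the prediction of \Cref{lem:predict}, and start a new round. A prediction is never changed after it is added. On the branch with correct guesses, $\rep$ obeys all predictions. There are at most $k^2$ rival pairs, so this branch finds a falsifying repair within $k^2+1$ rounds.

It remains to store the lists and predictions, although there may be $n^{\Theta(k)}$ histories. Let $H$ be the set of all prefixes of traces that have belonged to some $\Bad_D$, in the current round or an earlier one. Then $|H|\leq f(k)\cdot n^c$. We claim that, for each $e$, the predictions at $e$, the list $\Pick(e,h)$, and the goodness of $(e,h)$ are the same for all histories $h\notin H$.

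For predictions this follows by induction on the rounds, since $H$ only grows. For lists and goodness it then follows by induction from the leaves, since $h\notin H$ implies $hA\notin H$. Each function is thus a table indexed by $H$ with one default entry, and a round takes time $f(k)\cdot n^{O(c+1)}$.

Finally, there are at most $f(k)\cdot n$ boxes, $f(k)$ sequences of predictions, and $c^{2^k}\leq(2^k)!\cdot3^c$ choices of pieces. This gives the stated running time.
\end{proof}

\section{Proof of Main Theorem}\label{sect:main}

We still have to handle the atoms that are not reachable from an attack cycle, since they may have any number of conflicts. As in \cite{Han26}, we alternate existential and universal substitutions. We need a version of this process that can call \Cref{lem:main} on subqueries, so we give a direct argument.

\begin{lemma}[Unfolding Lemma]\label{lem:unfold}
Let $p$ be a query with unary keys and $\cgs(p)=0$. Certainty of $p$ can be decided in polynomial time. If $p$ is certain, each repair $\srep$ has a unique witness $\theta^{\srep}$, and for every $Y\subseteq\vars(p)$ the distinct restrictions of these witnesses to $Y$ can be listed with polynomial delay.
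\end{lemma}
\begin{proof}
Order the atoms so that each key variable occurs in a non-key position of an earlier atom. For each atom with a key variable, fix one such position, and regard the earlier atom as its parent. A \emph{run} chooses a fact for each atom in a set closed under parents. The key value of each chosen fact must be the one prescribed by the query or by the parent's fact.

Since $p$ is self-join-free, each run is contained in a repair, and any witness in that repair must follow the run. Call a run \emph{defective} if it prescribes, for a further atom, a key value that has no block, if it disagrees with a constant of $p$, or if it gives different values to two occurrences of a variable. A defective run extends to a falsifying repair. If there is no defective run, then following the parent relation in any repair yields a witness. In that case the runs on all atoms are exactly the sets $\theta^{\srep}(p)$.

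The runs on a given set of atoms are the answers to an acyclic join. Semijoins therefore decide in polynomial time whether some run has prescribed values at prescribed positions \cite{Yan81}. A defect concerns at most two positions and the atoms above them, so all defects can be tested. The restrictions to $Y$ are listed by backtracking over the variables of $Y$, with the same test at each step.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
The second item follows from \Cref{thm:hard}, because $\cyc(q,\db)$ is at most the total number of conflicts. For the first item, let $q$ have no pincer.

{\bf Tables for pieces.}
For a piece $P$ of a closed set $X$, let $\Cert(P)$ be the set of valuations $\beta$ of $\partial P$ such that $P_\beta$ is certain. Every such $\beta$ extends to a witness of $P$ in one arbitrarily fixed repair. That witness is determined by its values on at most $c$ generator variables. So we can list at most $n^c$ \emph{candidates} that include all of $\Cert(P)$.

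The query $P_\beta$ has generator size at most $c$, and its attack graph does not depend on $\beta$. A path of $q$ that ends in the interior of $P$ stays there. Hence closures of interior variables in $P_\beta$, with or without one atom removed, are the corresponding closures in $q$ intersected with the interior. It follows that every attack and every pincer of $P_\beta$ is also present in $q$.

{\bf Computing the tables.}
Suppose first that every atom of $P_\beta$ is attacked. Then every atom of $P$ is reachable from an attack cycle of $q$, so the relations of $P$ have at most $k$ conflicts. We apply \Cref{lem:main} to each candidate.

Otherwise, let $x$ be the key variable of an unattacked atom of $P_\beta$. By \Cref{lem:kw}, $P_\beta$ is certain if and only if $p=P_{\beta,\,x\mapsto a}$ is certain for some constant $a$. Put $X'=X\cup\cl(\{x\})$. The atoms of $P$ split into the $X'$-inner ones and some pieces of $X'$. We compute the tables of these pieces recursively, once for all $\beta$ and $a$.

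The $X'$-inner atoms form a subquery $p_0$ of $p$ with $\cgs(p_0)=0$. The relations of $p_0$ and of the pieces are repaired independently. Thus $p$ is certain if and only if $p_0$ is certain and, for every piece $P'\subseteq P$ of $X'$ and every repair $\srep$, the values given to $\partial P'$ by $\beta$, $a$, and $\theta^{\srep}$ belong to $\Cert(P')$. We check this with \Cref{lem:unfold}. Each enumeration stops at the first tuple outside $\Cert(P')$, and hence after at most $n^c+1$ tuples.

The same test, applied to $p=q$ and $X'=\cl(\emptyset)$, decides whether $q$ is certain. Each recursive step removes at least one atom and partitions the rest, so at most $|q|$ tables are computed. The total time is $f(k)\cdot n^{O(c+1)}$.
\end{proof}

\section{Conclusion}

For self-join-free queries with unary keys and bounded closure generator size, pincers decide whether a small number of conflicts around attack cycles keeps CQA tractable, assuming $\mathsf{FPT}\neq\mathrm W[1]$. For fixed queries with simple keys, they divide the $\coNP$-complete cases into fixed-parameter tractable and $\coW$-hard ones.

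We have not tried to optimize the function $f$, which is doubly exponential in our algorithm. We do not know whether $\cyc$ can be replaced by $\str$ in \Cref{thm:main}. The classification for general composite keys also remains open, and by \Cref{thm:binary} it will need more than pincers.

\begin{thebibliography}{99}
\bibitem{AYZ95} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{J. ACM}, 42(4), 1995.
\bibitem{ABC99} M.~Arenas, L.~Bertossi, and J.~Chomicki. Consistent query answers in inconsistent databases. In \emph{PODS}, 1999.
\bibitem{CHKX06} J.~Chen, X.~Huang, I.~A.~Kanj, and G.~Xia. Strong computational lower bounds via parameterized complexity. \emph{J. Comput. Syst. Sci.}, 72(8), 2006.
\bibitem{DF95} R.~G.~Downey and M.~R.~Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. \emph{Theor. Comput. Sci.}, 141, 1995.
\bibitem{ER60} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{J. London Math. Soc.}, 35, 1960.
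\bibitem{FPSS23} D.~Figueira, A.~Padmanabha, L.~Segoufin, and C.~Sirangelo. A simple algorithm for consistent query answering under primary keys. In \emph{ICDT}, 2023. arXiv:2301.08482.
\bibitem{HHMM24} T.~Hankala, M.~Hannula, Y.~Mahmood, and A.~Meier. Parameterised complexity of consistent query answering via graph representations. arXiv:2412.08324, 2024.
\bibitem{Han26} M.~Hannula. Getting to the root: A combined complexity perspective on consistent query answering. arXiv:2608.03477, 2026.
\bibitem{KS14} P.~Koutris and D.~Suciu. A dichotomy on the complexity of consistent query answering for atoms with simple keys. In \emph{ICDT}, 2014. arXiv:1212.6636.
\bibitem{KW17} P.~Koutris and J.~Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. \emph{ACM Trans. Database Syst.}, 42(2), 2017.
\bibitem{KW21} P.~Koutris and J.~Wijsen. Consistent query answering for primary keys in Datalog. \emph{Theory Comput. Syst.}, 65(1), 2021.
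\bibitem{LB07} A.~Lopatenko and L.~Bertossi. Complexity of consistent query answering in databases under cardinality-based and incremental repair semantics. In \emph{ICDT}, 2007.
\bibitem{Mon85} B.~Monien. How to find long paths efficiently. \emph{Ann. Discrete Math.}, 25, 1985.
\bibitem{PY99} C.~H.~Papadimitriou and M.~Yannakakis. On the complexity of database queries. \emph{J. Comput. Syst. Sci.}, 58(3), 1999.
\bibitem{Yan81} M.~Yannakakis. Algorithms for acyclic database schemes. In \emph{VLDB}, 1981.
\end{thebibliography}

\appendix

\section{Hardness Proof for Pincers}\label{app:hard}

Deciding whether a graph has a clique of size $m$ is $\mathrm W[1]$-hard \cite{DF95}, and under ETH it has no $f(m)\cdot n^{o(m)}$ algorithm \cite{CHKX06}. Fix a loop-free graph with at least two vertices. For $i,j\in\{1,\dots,m\}$ and vertices $a,b$, call $(i,a,j,b)$ a \emph{clash} if either $i=j$ and $a\neq b$, or $i\neq j$ and $a,b$ are not adjacent. The graph has an $m$-clique exactly when there are vertices $a_1,\dots,a_m,b_1,\dots,b_m$ such that no $(i,a_i,j,b_j)$ is a clash.

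\begin{proof}[Proof of \Cref{thm:hard}]
Let $F,G$ be a pincer. For each clash $\tau=(i,a,j,b)$, define a valuation $\theta_\tau$. The value $\theta_\tau(x)$ is the tuple $\tau$ with some entries blanked out. It retains
\[
i\text{ if }x\notin\cl(\key(G)),\qquad a\text{ if }x\notin Z_{F,G},\qquad
j\text{ if }x\notin\cl(\key(F)),\qquad b\text{ if }x\notin Z_{G,F}.
\]
By \eqref{eq:Z}, a variable that retains $a$ also retains $i$, and one that retains $b$ also retains $j$. Let $\db=\bigcup_\tau\theta_\tau(q)$. This database has polynomial size.

Each of the four sets above is closed under every atom $H\notin\{F,G\}$. So any entry retained by a variable of $H$ is retained by a key variable of $H$, and the relation of $H$ has no conflicts.

The variables of $F$ lie in $\cl(\key(F))$, so they retain neither $j$ nor $b$. The key of $F$ retains $i$, by independence, and does not retain $a$. Some variable of $F$ retains $a$, because $F$ attacks a variable modulo $G$. Every pair $(i,a)$ occurs in a clash. Hence $F$ has one conflict for each $i$, with one fact for each vertex $a$. The same holds for $G$, with $j$ and $b$. There are thus $2m$ conflicts, and the repairs correspond to the choices of $a_1,\dots,a_m,b_1,\dots,b_m$.

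If $\tau=(i,a_i,j,b_j)$ is a clash, then $\theta_\tau$ is a witness in the corresponding repair. Conversely, let $\theta$ be a witness, and suppose that it uses the $F$-fact for $(i,a_i)$ and the $G$-fact for $(j,b_j)$. On each atom, $\theta$ agrees with some $\theta_\tau$. So two adjacent variables outside $Z_{F,G}$ have the same first two entries. It follows that every variable attacked by $F$ modulo $G$ has first entries $(i,a_i)$. Likewise, every variable attacked by $G$ modulo $F$ has last entries $(j,b_j)$. Some atom contains a variable of each kind, and its fact shows that $(i,a_i,j,b_j)$ is a clash.

Thus $q$ is certain if and only if the graph has no $m$-clique. Since the number of conflicts is linear in $m$, both lower bounds follow.
\end{proof}

\section{Proof for Fixed Queries with Simple Keys}

To \emph{double} an atom whose relation has no conflicts means to add a copy of the atom, and of its relation, under a fresh name. This preserves certainty. The two copies attack nothing, and the other atoms attack the same variables as before.

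\begin{proof}[Proof of \Cref{thm:fixed}]
Hardness follows from \Cref{thm:hard}. Let $q$ have no pincer. Give each atom with a non-unary key a fresh key variable in a new position, and give its facts distinct identifiers there. These atoms were all-key, so certainty is preserved. Call them \emph{finished}.

We transform the instance in a constant number of steps, keeping the following invariant for the current query $p$, which has unary keys.
\begin{itemize}
\item Finished atoms have no conflicts.
\item The unfinished atoms form a union of components of the attack graph of $q$, and their relations are unchanged.
\item Among the unfinished atoms, the attacks and strong attacks are those of $q$, and there is no pincer.
\end{itemize}
The invariant holds initially, because a fresh key has no incoming edge and its Gaifman neighbours were already pairwise adjacent. When all atoms are finished, we evaluate $p$.

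In one step, choose an unfinished component $\mathcal C$ that attacks no unfinished atom outside $\mathcal C$. Let $U$ be the set of variables attacked in $p$ by atoms of $\mathcal C$. Let $Q$ consist of $\mathcal C$ and all atoms with a variable in $U$, and put $S=\vars(Q)\setminus U$. The atoms of $Q\setminus\mathcal C$ are finished, and $Q$ shares only variables of $S$ with $p\setminus Q$.

{\bf The boundary is determined.}
We claim that $S\subseteq F^+$ for all $F\in\mathcal C$. Let $y\in S$. It occurs in some $G\in\mathcal C$, or it is adjacent to a variable attacked by some $G\in\mathcal C$. As $G$ does not attack $y$, we have $y\in G^+$. By strong connectivity, it suffices to show that $y\in G^+$ implies $y\in F^+$ whenever $F\in\mathcal C$ attacks $G\in\mathcal C$.

Suppose that $y\notin F^+$, and take a path to $y$ from $\bot$ or from the key of $G$. If it uses an edge of $F$, the part after the last such edge avoids $F^+$, so $F$ attacks $y$. Otherwise the whole path avoids $F^+\cup\{\bot\}$ and starts at the key of $G$. Since $F$ attacks $G$, it again attacks $y$. Both cases contradict $y\notin U$.

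{\bf Solving the component.}
We compute the set $T$ of valuations $\sigma$ of $S$ such that $Q_\sigma$ is certain. Paths enter $U$ only from $S\cup\{\bot\}$, and $S\subseteq F^+$ for $F\in\mathcal C$. Hence the sets $F^+$ and $\cl(\key(F))$ in $Q_\sigma$ are those in $p$ intersected with $U$. Every attack, strong attack, or pincer between atoms of $\mathcal C$ in $Q_\sigma$ is therefore present in $p$.

If $\mathcal C$ is critical, we apply \Cref{lem:main} to $Q_\sigma$, with at most $\str(q,\db)$ conflicts. Otherwise we double the finished atoms of $Q_\sigma$. The resulting query has no strong cycle, and \Cref{lem:kw} gives polynomial time.

Now replace the relations of $\mathcal C$ by an arbitrary repair of them. Add an atom $N(\underline z,S)$ with a fresh key variable $z$, and with one clean fact for each member of $T$. Declare $N$ and the atoms of $\mathcal C$ finished.

{\bf Equivalence.}
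Fix a repair of the relations outside $\mathcal C$. In the old instance, double all atoms outside $\mathcal C$, and add an all-key atom on $S$ whose relation contains all tuples over the active domain. This atom is unattacked, since $S\subseteq F^+$ for all $F\in\mathcal C$. By \Cref{lem:kw}, $p$ holds under all repairs of the relations of $\mathcal C$ exactly when some $p_\sigma$ does. This happens exactly when $(p\setminus Q)_\sigma$ holds for some $\sigma\in T$.

The last condition also characterizes truth of the new query, because for $\sigma\in T$ the query $Q_\sigma$ holds in every repair. Thus the step preserves certainty.

{\bf The invariant.}
Adding $N$ does not change the closures of the old variables. It remains to check that $N$ creates no attack or pincer among the atoms that are still unfinished. Let $E$ be such an atom. For attacks, put $Z=E^+$ and $X=\cl(\key(E))$. For a possible pincer with an independent unfinished atom $E'$, put $Z=Z_{E,E'}$ and $X=\cl(\key(E)\cup\key(E'))$. Say that $E$ \emph{sees} the variables joined to it in $p$ by Gaifman paths that avoid $Z$, and define this for $E'$ symmetrically. It suffices to prove two statements:
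\begin{enumerate}
\item if $E$ sees a variable of $S$, then it sees all of $S\setminus Z$;
\item $E$ and $E'$ do not both see a variable of $S$.
\end{enumerate}

Suppose first that some atom of $\mathcal C$ is $X$-inner. Then $S\subseteq\cl(\key(E))$ or $S\subseteq\cl(\key(E'))$. In the second case $S\subseteq Z$, so $E$ sees nothing in $S$. In the first case $E'$ sees nothing in $S$. Moreover, each $y\in S\setminus Z$ is then the end of a path that uses an edge of $E$. The part after the last such edge avoids $Z$, so $E$ sees $y$. Both statements follow.

Suppose next that no atom of $\mathcal C$ is $X$-inner. The key vertices of $E$ and $E'$ are not in $U$. An edge entering $U$ goes from $S\cup\{\bot\}$ to a variable attacked by some $F\in\mathcal C$. Since $S\subseteq F^+$, it must be an edge of $F$. Hence $U\cap X=\emptyset$.

Let $U'$ consist of $U$ and the key variables of $\mathcal C$. Then $U'$ is disjoint from $X$. It is connected in the Gaifman graph, because $\mathcal C$ is connected by attacks. Every variable of $S$ belongs to $U'$ or is adjacent to it. So if $E$ sees a variable of $S$, it sees all of $U'$ and all of $S\setminus Z$. If both $E$ and $E'$ saw a variable of $S$, both would see $U'$ and form a pincer in $p$. This proves both statements.

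Each step enlarges the database polynomially and takes time $f(\str(q,\db))\cdot n^{O(1)}$, where the exponent depends only on $q$. This completes the proof.
\end{proof}

\section{Hardness Proof with Binary Primary Keys}

With composite keys, one atom can force two others to make the same choice. Those two atoms can then act together as one half of a pincer, although neither can do so alone.

\begin{proof}[Proof of \Cref{thm:binary}]
Let
\begin{align*}
q={}&\{F(\underline{x},u),\ G(\underline{y},v),\ E(\underline{x,s},w),\ E'(\underline{x,s'},w),\ C(\underline{u,y}),\ C'(\underline{w,y}),\ T(\underline{w,v})\}\\
&\cup\{M_\ell(\underline{s,y},s'),\ M'_\ell(\underline{s',y},s)\mid \ell\in\{1,2\}\}.
\end{align*}

{\bf There is no pincer.}
The all-key atoms and the atoms $M_\ell,M'_\ell$ attack nothing. The atom $F$ is not independent of $E$ or of $E'$. The variable $w$ belongs to $Z_{E,E'}$, $Z_{E,G}$, and $Z_{E',G}$, which excludes those three pairs. Finally, modulo $G$, the atom $F$ attacks only $u$. The atoms that contain $u$ have all their variables in $Z_{G,F}=\{x,y,u\}$.

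{\bf The reduction.}
We use the clashes of \Cref{app:hard}. Let $\db$ be the union of the images of $q$ under the following valuations, where $*$ is a constant chosen afresh for each valuation.
\[
\begin{array}{l|ccccccc}
 & x & u & s & s' & w & y & v\\\hline
\text{for all $i$ and all }a\neq a' & i & (i,a) & 0 & * & (i,a') & * & *\\
\text{for all $i$ and all }a\neq a' & i & (i,a) & * & 0 & (i,a') & * & *\\
\text{for each clash }(i,a,j,b) & i & (i,a) & 0 & 0 & (i,a) & j & (j,b)
\end{array}
\]
There are $4m$ conflicts: the $F$-blocks with key $i$, the $E$-blocks and $E'$-blocks with key $(i,0)$, and the $G$-blocks with key $j$. A repair selects one vertex in each of them.

Consider a falsifying repair. Let $a_i$ and $b_j$ be the vertices it selects in $F$ and $G$. The first two rows force it to select $a_i$ also in the $E$-block and the $E'$-block with key $(i,0)$. The third row then shows that no $(i,a_i,j,b_j)$ is a clash. So the graph has an $m$-clique.

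Conversely, take clash-free $a_1,\dots,a_m,b_1,\dots,b_m$. Select $a_i$ in the three conflicts with index $i$, and $b_j$ in the $G$-block with key $j$. Suppose that this repair has a witness.

If the witness maps $y$ to a fresh constant, then $C$, $C'$, and $M_1$ force it to agree on $u,w,s,s'$ with the valuation that introduced this constant, and $F$ forces $x=i$. The repair would then select different vertices in $F$ and in one of $E,E'$, which it does not. If the witness maps $y$ to an index $j$, then $s=0$. Hence $w=(i,a_i)$ for some $i$, and $v=(j,b_j)$. The $T$-fact now exhibits a clash, a contradiction.

Thus $q$ is certain if and only if the graph has no $m$-clique.
\end{proof}

\end{document}
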